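# A global error bound for convex polynomial systems with the sharp weight exponent 1/12

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite system of convex polynomial inequalities may have no global error bound, even under the Slater condition. We determine how large this failure can be. Under the Slater condition, the distance from $x$ to the solution set is at most a constant times $(1+\|x\|)^{1/12}$ times the residual. The constant depends on the system, but the exponent is the same in every degree and dimension, and no smaller exponent works for all such systems. For consistent systems without the Slater condition, the same weight turns a local Hölder type error bound into a global one. We also obtain a sharp weighted form of the asymptotic well behaved property for maxima of finitely many convex polynomials.

## 1 Introduction

Let $f_1,\dots,f_n$ be convex polynomials on $\mathbb R^m$, and consider the system
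$$f_i(x)\le 0,\qquad i=1,\dots,n. \tag{1.1}$$
Put $f=\max_i f_i$ and $S=[f\le0]$, and assume $S\neq\emptyset$. We wish to estimate the distance $d(x,S)$ by the residual $[f(x)]_+$ on the whole space.

For affine systems, Hoffman [7] proved that $d(x,S)\le\tau[f(x)]_+$. Luo and Luo [10] extended this to convex quadratic systems satisfying the Slater condition, that is, $f(x_0)<0$ for some $x_0$. Wang and Pang [16] obtained a Hölder type bound for convex quadratic systems without that condition. Yang [17] and Li [9] treated a single convex polynomial. Li also treated systems of convex polynomials that are nonnegative, or that are bounded below and satisfy the Slater condition. He relied on the asymptotic well behaved (AWB) property, which says that $d(0,\partial f(x_k))\to0$ implies $f(x_k)\to\inf f$. Ngai [11] treated systems satisfying an asymptotic qualification condition.

Some restriction is needed in all of these results. Shironin [15] found a Slater system of degree 16 for which $d(\cdot,S)$ is unbounded on $[f\le1]$; see [9, Example 4.1] and [2, 8]. Li [9, Section 5] therefore asked for which convex polynomials the error bound theory of the quadratic case can be developed in full.

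One can instead keep all convex polynomials and allow a weight:
$$d(x,S)\le\tau(1+\|x\|)^\theta[f(x)]_+\quad\text{for all }x\in\mathbb R^m. \tag{1.2}$$
Under the Slater condition, Robinson's bound [13] gives $\theta=1$ for any convex $f$. No smaller exponent works for all semialgebraic convex functions, since $\|(x_1,x_2)\|_p-x_1-1$ requires $\theta\ge1-1/p$. For general polynomial systems, Luo and Luo [10] proved a weighted Hölder type bound with unspecified exponents. The explicit Hölder exponents for general convex polynomial systems in [4, 1] concern local bounds.

The purpose of this paper is to show that the optimal exponent for the class of all convex polynomial systems is $1/12$. We prove the following.

1. Under the Slater condition, (1.2) holds with $\theta=1/12$ (Theorem 4.1).
2. If $(1+\|x_k\|)^{1/12}d(0,\partial f(x_k))\to0$, then $f(x_k)\to\inf f$ (Theorem 4.2).
3. If $S\ne\emptyset$ and $\gamma\in(0,1]$ is a local Hölder exponent of the system, then
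$$d(x,S)\le\tau(1+\|x\|)^{1/12}\big([f(x)]_++[f(x)]_+^\gamma\big)$$
on $\mathbb R^m$ (Theorem 4.3). Such a $\gamma$ always exists.
4. For each $\theta<1/12$, all three statements fail for some Slater system if $1/12$ is replaced by $\theta$ (Theorem 4.4). The degrees and dimensions of our examples grow as $\theta\uparrow1/12$.

The number 12 arises as follows. At a point with bounded residual, a coordinate along which some $f_i$ has degree at least 12 is $O(\|x\|^{1/12})$, so we can afford to delete it. The main work is to control the gradient of a convex polynomial on the subspace of directions of degree at most 10. There, convexity leaves only four obstructing types of monomial, one of which is Shironin's, and the weight is large enough to absorb all four.

Section 2 collects basic facts. Section 3 proves the gradient estimate. Section 4 derives the error bounds and shows that they are sharp.

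## 2 Preliminaries

We write $[f\le\lambda]=\{x:f(x)\le\lambda\}$ and $[a]_+=\max\{a,0\}$. For a symmetric matrix $A$, put $A[e]=\langle Ae,e\rangle$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed polynomials and bases, and $a\asymp b$ means $a\lesssim b\lesssim a$. For positive sequences, $a\gg b$ means $a/b\to\infty$.

For a convex polynomial $g$, put
$$D(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle\ge0.$$
The *degree of a direction* $e$, written $\deg_g e$, is the degree of $\lambda\mapsto D(\lambda e,0)$, taken to be $0$ if this polynomial vanishes. It is even. A linearly independent family is *adapted* to $g$ if every nonzero linear combination has the largest degree among the vectors that occur in it. A multi-index is *even* if all its entries are even.

The next three lemmas are elementary and are proved in the appendix. The first follows ideas of Bruna, Nagel and Wainger [5]. The second is a version at infinity of Schulz's normal form [14]. The assertion on even vertices in the third is classical; see [12].

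**Lemma 2.1.** *Let $g$ be a convex polynomial and put $\Sigma=D(y,x)+D(y',x)$. All coefficients of*
$$(a,b)\mapsto D\big(x+a(y-x)+b(y'-x),x\big)$$
*are $O(\Sigma)$, with a constant depending only on $\deg g$. In particular,*
$$D(x,y)\lesssim D(y,x),\qquad D(y,y')\lesssim\Sigma,\qquad \nabla^2g(\xi)[y-x]\lesssim\Sigma$$
*for every $\xi$ in the triangle with vertices $x,y,y'$.*

**Lemma 2.2.** *Let $g$ be a convex polynomial.*

(1) *Each set $V_k=\{e:\deg_ge\le k\}$ is a subspace, and every adapted family extends to an adapted basis.*

(2) *In an adapted basis with degrees $d_l$, the polynomial $D(x,0)$ does not involve the coordinates with $d_l=0$. Its monomials $x^\alpha$ have weight $\sum_{d_l>0}\alpha_l/d_l\le1$, and*
$$1+D(x,0)\asymp1+\sum_{d_l>0}|x_l|^{d_l}.$$

(3) *If $k\ge2$ is even and $e\in V_k$, then $g(x+\lambda e)=\sum_{j=0}^kg_j(x)\lambda^j$, where $g_k$ is constant, $g_{k-1}$ is affine and $g_{k-2}$ is convex. In particular, $\nabla^2g(x+\lambda e)$ has degree at most $k-2$ in $\lambda$.*

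**Lemma 2.3.** *Let $P=\sum p_\alpha x^\alpha$. The constants below depend only on the degree and the number of variables.*

(1) *We have $|p_\alpha x^\alpha|\lesssim\max\{|P(\xi)|:|\xi_i|\le|x_i|\text{ for all }i\}$. If $P\ge0$, then $P(x)\lesssim\sum_{\alpha\ \mathrm{even}}|p_\alpha|x^\alpha$, and the vertices of the Newton polytope of $P$ are even.*

(2) *Let $P$ be convex, and let $\alpha$ be an even exponent of $P$ with $\alpha_i,\alpha_j\ge2$, where $i\ne j$. There is no vector $\omega$ such that $\langle\omega,\alpha\rangle>\langle\omega,\beta\rangle$ for all other even exponents $\beta$ of $P$ with $\beta_i+\beta_j\ge2$.*

(3) *If $A,B,C$ are symmetric and $A+\lambda B+\lambda^2C\succeq0$ for all real $\lambda$, then*
$$\tfrac12A-C\preceq A+B+C\preceq2(A+C),\qquad \tfrac12C-A\preceq A+B+C,$$
$$\langle Be,e'\rangle^2\le2\big(A[e]C[e']+C[e]A[e']\big).$$

## 3 Gradient estimates for a single convex polynomial

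### 3.1 Four variable case

In this subsection, $P(s,r,t,u)$ is a convex polynomial whose monomials $s^ir^at^bu^c$ satisfy
$$\frac a{10}+\frac b8+\frac c6\le1,\quad\text{with strict inequality if }i\ge1. \tag{3.1}$$
Constants depend only on bounds for the degree and coefficients of $P$. Write
$$M=P_s(0,r,t,u)=\sum m_{abc}r^at^bu^c,\qquad Q=P_{ss}(0,r,t,u)=\sum q_{abc}r^at^bu^c.$$
Put $\Pi_0=1+r^8+t^6+u^4$ and
$$\Omega=\Pi_0+|q_{620}|r^6t^2+|q_{440}|r^4t^4+|q_{222}|r^2t^2u^2+|q_{042}|t^4u^2.$$
We call the four exponents in the last formula *exceptional*.

**Lemma 3.1.** *No monomial $s^ir^4t^2u^2$ occurs in $P$. At $s=0$,*
$$Q\lesssim\Omega,\quad P_{rr}\lesssim\Pi_0,\quad P_{tt}\lesssim1+r^6+t^6+u^4,\quad P_{uu}\lesssim1+r^6+t^4+u^4. \tag{3.2}$$
*Moreover,*
$$\Omega\lesssim\Pi_0+\max_{0\le\lambda\le1}Q(\lambda r,t,u). \tag{3.3}$$

*Proof.* The componentwise maximal even triples $(a,b,c)$ allowed by (3.1) are
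$$\begin{gathered}(10,0,0),\ (6,2,0),\ (4,4,0),\ (2,6,0),\ (0,8,0),\\ (6,0,2),\ (4,2,2),\ (0,4,2),\ (2,0,4),\ (0,2,4),\ (0,0,6).\end{gathered}$$
We make three exclusions.

First, fix $s$ and use the weight $(9,10,13)$. Then $(4,2,2)$ has weight 82, while every other allowed even triple with $b+c\ge2$ has weight at most 80. Lemma 2.3(2), for the pair $t,u$, excludes $(4,2,2)$. In the list it is replaced by $(2,2,2)$.

Second, by Lemma 2.2(3), the coefficients of $t^6$ and of $u^4$ in $P$ are convex in the remaining variables. The former has degree at most two in $r$. The latter has degree at most three, hence at most two, in each of $r$ and $t$. By Lemma 2.2(3) again, the corresponding quadratic coefficients are constant. So $(2,6,0)$, $(2,0,4)$ and $(0,2,4)$ occur only with $i=0$.

Third, suppose that $s^ir^6u^2$ occurs for an even $i\ge2$, and take the largest such $i$. Set $t=0$, and give $(s,r,u)$ the weight $(\epsilon,1,2)$ with $\epsilon>0$ small. Every even exponent involving $s$ or $r$ has $a+2c\le10$. Equality requires $(a,c)=(10,0)$, $(6,2)$ or $(2,4)$, and the first and last of these carry no power of $s$. This contradicts Lemma 2.3(2) for the pair $s,r$. Hence $q_{602}=0$.

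Consequently, each even exponent of $Q$ is exceptional or satisfies $a/8+b/6+c/4\le1$. Lemma 2.3(1) and the weighted arithmetic–geometric mean inequality give $Q\lesssim\Omega$. The other bounds in (3.2) follow in the same way, after subtracting $(2,0,0)$, $(0,2,0)$ or $(0,0,2)$ from the triples in the amended list.

Suppose that (3.3) fails along a sequence of polynomials and points. By (3.2), a subsequence of the polynomials
$$\xi\mapsto Q(\xi_1r,\xi_2t,\xi_3u)/\Omega(r,t,u)$$
converges. Its limit $Q_\infty$ is nonnegative and nonzero, all its even exponents are exceptional, and $Q_\infty(\xi_1,1,1)\equiv0$. The exceptional exponents have distinct first entries. Since the vertices of the Newton polytope are even, the part of $Q_\infty$ of lowest degree in $\xi_1$ is a single monomial. This contradicts $Q_\infty(\xi_1,1,1)\equiv0$. □

**Lemma 3.2.** *For $r,t,u\ge1$,*
$$M^2\lesssim(r^9+t^7+u^5)^2+\Omega\,(r^2t^6+t^2u^4).$$

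*Proof.* Convexity gives $M_r^2\le QP_{rr}$ at $s=0$, and likewise for $t$ and $u$. By (3.2) and Lemma 2.3(1), for all $r,t,u\ge0$,
$$\begin{aligned}
m_{abc}^2r^{2a-2}t^{2b}u^{2c}&\lesssim\Omega\,\Pi_0&&(a\ge1),\\
m_{abc}^2r^{2a}t^{2b-2}u^{2c}&\lesssim\Omega\,(1+r^6+t^6+u^4)&&(b\ge1),\\
m_{abc}^2r^{2a}t^{2b}u^{2c-2}&\lesssim\Omega\,(1+r^6+t^4+u^4)&&(c\ge1).
\end{aligned}\tag{3.4}$$
Compare degrees with the weight $(3,4,6)$ in the first line, with $(2,2,3)$ and $(0,2,3)$ in the second, and with $(1,2,0)$ in the third. If $m_{abc}\ne0$, we obtain
$$\begin{aligned}
a\ge1&\ \Rightarrow\ 3a+4b+6c\le29,\\
b\ge1&\ \Rightarrow\ 2a+2b+3c\le16\ \text{ and }\ 2b+3c\le15,\\
c\ge1&\ \Rightarrow\ a+2b\le10.
\end{aligned}\tag{3.5}$$

Monomials with $a/9+b/7+c/5\le1$ are bounded by $r^9+t^7+u^5$. The others satisfy
$$35(3a+4b+6c-27)>5b+21c.$$
If $a\ge1$, the first line of (3.5) leaves
$$(8,1,0),\ (6,1,1),\ (4,4,0),\ (7,2,0),\ (5,2,1),\ (3,2,2),\ (3,5,0),\ (1,5,1).$$
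If $a=0$, then (3.1) and the second line leave $(0,6,1)$ and $(0,3,3)$. Applying all of (3.5), we are left with
$$(0,3,3),\qquad(3,5,0),\qquad(4,4,0),\qquad(3,2,2).$$

Use the second line of (3.4) at $(0,\lambda^3,\lambda^5)$ and the first at $(\lambda^2,\lambda^3,0)$. Letting $\lambda\to\infty$ gives
$$m_{033}^2\lesssim|q_{042}|,\qquad m_{350}^2\lesssim|q_{440}|.$$
For $\mu\ge1$, use the first line at $(\mu^3,\mu^4,0)$, and the second at $(\lambda^5,\mu\lambda^5,\lambda^8)$ with $\lambda\to\infty$. This gives
$$m_{440}^2+m_{322}^2\lesssim\mu^{-2}+|q_{620}|+|q_{440}|\mu^2,$$
which is trivially true for $0<\mu<1$ as well. Taking $\mu=t/r$, we obtain $(m_{440}^2+m_{322}^2)r^6t^2\lesssim\Omega$.

Thus the squares of the terms indexed by $(3,5,0)$ and $(4,4,0)$ are $O(\Omega r^2t^6)$, and those indexed by $(0,3,3)$ and $(3,2,2)$ are $O(\Omega t^2u^4)$. □

### 3.2 Directions of degree at most ten

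Fix a convex polynomial $g$ on $\mathbb R^m$, of any degree. Let $e_1,\dots,e_L$ be an adapted family with degrees $d_l\le10$, and let $W$ be its span. For $X=\sum x_le_l\in W$, write
$$X=y+v+w,$$
where $y$, $v$ and $w$ collect the terms with $d_l\ge6$, $d_l=4$ and $d_l\le2$, respectively. In this subsection, $j$ ranges over the indices with $d_j=4$.

Put $c_v(\xi)=\frac12\nabla^2g(\xi)[v]$ and $c_j=c_{e_j}$. By Lemma 2.2, these polynomials are convex and their monomials have weight at most $1/2$. Hence $\deg_{c_v}e_l\le4$, with equality possible only if $d_l\in\{8,10\}$. Define
$$Z_j=\{l:\deg_{c_j}e_l=4\},\qquad z_j=z_j(X)=1+\max_{l\in Z_j}|x_l|,$$
where an empty maximum is zero, and
$$N(X)=1+\sum_{d_l\ge2}|x_l|^{d_l-1}+\sum_jx_j^2z_j^3,\qquad
\Pi(X)=1+\sum_{d_l\ge4}|x_l|^{d_l-2}+\sum_jx_j^2z_j^2.$$

Write $y=r\hat r+t\hat t+u\hat u$, where the three summands are its components of degrees $10$, $8$ and $6$. Here each of $r,t,u$ is one plus the norm of the corresponding component. For $\|\hat h\|\le1$, the polynomial
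$$P(s,r',t',u')=D(s\hat h+r'\hat r+t'\hat t+u'\hat u,\,0) \tag{3.6}$$
is convex and has uniformly bounded coefficients. It satisfies (3.1) by Lemma 2.2(2).

**Lemma 3.3.** *For $X\in W$,*
$$\|\nabla^2c_j(y)\|\lesssim z_j^2,\qquad\|\nabla^2c_v(y)\|\lesssim\sum_jx_j^2z_j^2, \tag{3.7}$$
$$\nabla^2g(X)\succeq\tfrac12\nabla^2g(y)-\nabla^2c_v(y),\qquad\nabla^2g(X)\succeq\tfrac12\nabla^2c_v(y)-\nabla^2g(y), \tag{3.8}$$
$$\nabla^2g(X)[e]\lesssim\Pi(X)\|e\|^2\quad\text{for all }e\in W. \tag{3.9}$$

*Proof.* By Lemma 2.2(3), the restriction of $\nabla^2c_j$ to $W$ depends only on the coordinates in $Z_j$ and has degree at most two. For each $e$, the map $v\mapsto\nabla^2c_v(y)[e]$ is a nonnegative quadratic form. These two facts give (3.7).

The Hessian of $g$ is invariant along $w$, and $\nabla^2g(y+\lambda v)$ is quadratic in $\lambda$ with leading coefficient $\nabla^2c_v(y)$. Lemma 2.3(3) gives (3.8). It also reduces (3.9) to the bound $\nabla^2g(y)[e_l]\lesssim\Pi_0$ for each $l$.

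Take $\hat h=e_l/\|e_l\|$ in (3.6). If $d_l=0$, then $Q=0$. Otherwise the monomials of $Q$ have weight at most $1-2/d_l$. This excludes every exceptional exponent except $(2,2,2)$ when $d_l=10$. In that case $q_{222}=0$ too. Indeed, by Lemma 3.1, the part of $g|_W$ of degrees $(4,2,2)$ in the three blocks of $y$ vanishes identically, and hence so does its second derivative along $e_l$. Thus $Q\lesssim\Pi_0$ by (3.2). □

The next estimate is the main tool of the paper. The direction $h$ is not required to lie in $W$.

**Proposition 3.1.** *Let $X\in W$, $h\in\mathbb R^m$ and $\rho\ge1$. Suppose that $\|h\|\le\rho$ and $|x_l|^{d_l}\le\rho^{12}$ whenever $d_l>0$. Then*
$$|\langle\nabla g(X),h\rangle|\lesssim\rho N(X)+\sqrt{\rho N(X)\,D(X+h,X)}.$$

*Proof.* Put $N=N(X)$, $\Pi=\Pi(X)$ and $\hat h=h/\rho$. Use the notation of Section 3.1 for the polynomial (3.6), and set
$$\Theta=r^2t^6+t^2u^4+r^2\sum_jx_j^2z_j^2.$$

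*Step 1: size estimates.* We have
$$r\lesssim N^{1/9},\quad t\lesssim N^{1/7},\quad u\lesssim N^{1/5},\quad|x_j|\le N^{1/3},\quad x_j^2z_j^2\le N^{2/3}|x_j|^{2/3}\le N^{8/9}.$$
The hypothesis gives $t^{2/3},u^{1/2},|x_j|^{1/3}\lesssim\rho$. It follows that
$$\Pi\lesssim N^{8/9},\qquad\Theta\lesssim N^{10/9},\qquad\Theta\lesssim\rho N,\qquad r\Theta\lesssim\rho^2N. \tag{3.22}$$
The first two bounds are immediate. For the last two, we check the three kinds of term in $\Theta$:
$$\begin{aligned}
r^2t^6&\lesssim\rho\,r^2t^{16/3}\lesssim\rho N^{62/63},& r^3t^6&\lesssim\rho^2r^3t^{14/3}\lesssim\rho^2N,\\
t^2u^4&\lesssim\rho\,t^2u^{7/2}\lesssim\rho N^{69/70},& rt^2u^4&\lesssim\rho^2rt^2u^3\lesssim\rho^2N^{314/315},\\
r^2x_j^2z_j^2&\lesssim\rho\,r^2N^{2/3}|x_j|^{1/3}\lesssim\rho N,& r^3x_j^2z_j^2&\lesssim\rho^2r^3N^{2/3}\lesssim\rho^2N.
\end{aligned}$$

*Step 2: we show that*
$$\langle\nabla g(X),\hat h\rangle^2\lesssim N^2+\Omega\Theta. \tag{3.10}$$
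By Lemma 2.2(3),
$$\nabla g(X)=\nabla g(y)+\nabla^2g(y)v+\nabla c_v(y)+O(\|v\|^3)+\nabla^2g(0)w.$$
The last two terms are $O(N)$. Lemma 3.2 handles the first term, since $\langle\nabla g(y),\hat h\rangle=M+O(1)$.

For $\nabla c_v(y)$, go from $0$ to $y$ one coordinate at a time, in order of decreasing modulus. While the coordinate $x_l$ is being changed, either all coordinates in $Z_j$ are still zero or $|x_l|\le z_j$. By (3.7), this step changes $\nabla c_v$ by at most a constant times
$$\sum_jx_j^2(|x_l|+z_j^3)\lesssim N.$$
As $\nabla c_v(0)=O(\|v\|^2)$, we get $\nabla c_v(y)=O(N)$.

It remains to bound $x_jK(r,t,u)$ for each $j$, where
$$K(r',t',u')=\langle\nabla^2g(\xi)e_j,\hat h\rangle,\qquad\xi=r'\hat r+t'\hat t+u'\hat u.$$
Lemma 2.3(3), applied to $\nabla^2g(\xi+\lambda e_j)$, shows that for $e\in\{\hat r,\hat t,\hat u\}$ the corresponding derivative of $K$ satisfies
$$(\partial_eK)^2\lesssim Q\,\nabla^2c_j(\xi)[e]+\nabla^2c_j(\xi)[\hat h]\,\nabla^2g(\xi)[e]. \tag{3.11}$$
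Take $e=\hat r$ and integrate. By (3.2) and (3.7),
$$x_j^2\big(K(r,t,u)-K(0,t,u)\big)^2\lesssim r^2x_j^2z_j^2\,\Omega\le\Omega\Theta.$$

Now set $r'=0$, let $t',u'\ge0$, and put $\zeta=z_j(t'\hat t)\lesssim1+t'$. Since $\deg_{c_j}\hat u\le2$, the quantity $\nabla^2c_j[\hat u]$ is a bounded constant. From (3.11),
$$\begin{aligned}
K_{t'}^2&\lesssim\zeta^2(1+t'^6+u'^4+t'^4u'^2),\\
K_{u'}^2&\lesssim1+t'^6+u'^4+t'^4u'^2+\zeta^2(1+t'^4+u'^4).
\end{aligned}$$
The second inequality shows that $K(0,t',u')=\sum_{i=0}^3K_i(t')u'^i$ with $|K_1(t)|\lesssim t^3$. The first shows that $K_3$ is constant and $|K_2'(t')|\lesssim\zeta$, so that $|K_2(t)|\lesssim tz_j$. Finally, the Cauchy–Schwarz inequality for $\nabla^2g(t\hat t)$ gives
$$K_0(t)^2\le2Q(0,t,0)\,c_j(t\hat t)\lesssim t^6\big(t^2+z_j(t\hat t)^4\big)\lesssim t^6(t^2+tz_j^3).$$
Therefore
$$|x_jK(0,t,u)|\lesssim|x_j|\big(t^4+t^{7/2}z_j^{3/2}+t^3u+tz_ju^2+u^3\big)\lesssim N.$$
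Indeed, the five terms are bounded by the powers $19/21$, $1$, $101/105$, $311/315$ and $14/15$ of $N$. This proves (3.10).

*Step 3: we bound $\Omega$.* For $0\le\lambda\le1$, put $X_\lambda=X-(1-\lambda)r\hat r$. By (3.7) and (3.8),
$$Q(\lambda r,t,u)\lesssim\nabla^2g(X_\lambda)[\hat h]+\Pi.$$
Apply Lemma 2.1 to the triangle with vertices $X$, $X+h$ and $X-r\hat r$, and then use (3.9):
$$\nabla^2g(X_\lambda)[h]\lesssim D(X+h,X)+D(X-r\hat r,X)\lesssim D(X+h,X)+r^2\Pi.$$
Now (3.3) gives
$$\rho^2\Omega\lesssim D(X+h,X)+(r^2+\rho^2)\Pi.$$
Combining this with (3.10) and Step 1, we conclude that
$$\begin{aligned}\langle\nabla g(X),h\rangle^2&\lesssim\rho^2N^2+\Theta D(X+h,X)+(r\Pi)(r\Theta)+\rho^2\Pi\Theta\\&\lesssim\rho^2N^2+\rho N\,D(X+h,X).\qquad\square\end{aligned}$$

### 3.3 Sequences with separated scales

Let $b_1,\dots,b_L$ be linearly independent, and let $\sigma_1\gg\dots\gg\sigma_L\gg1$ be positive sequences. Put
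$$X_l=\sum_{i\le l}\sigma_ib_i,\qquad X_0=0.$$
Choose $e_l$ of least degree $d_l$ in $b_l+\operatorname{span}\{b_1,\dots,b_{l-1}\}$. This family is adapted. Otherwise some combination of vectors of one degree would have a smaller degree, contradicting the choice of the last vector in that combination.

In the basis $(e_i)$, the $i$th coordinate of $X_l$ is $(1+o(1))\sigma_i$ for $i\le l$, and zero for $i>l$.

**Lemma 3.4.** *If all $d_i\le10$, then for each $l$, along the sequence,*
$$N(X_l)\lesssim1+\sum_{i\le l}\frac{D(X_i,X_{i-1})}{\sigma_i}.$$

*Proof.* It suffices to treat $l=L$. Write $N=N(X_L)$, and let $N'$ be the right-hand side. If $d_i\ge2$, then $\deg_gb_i\ge d_i$, so Lemmas 2.1 and 2.2(3) give $\sigma_i^{d_i-1}\lesssim N'$.

It remains to bound $\sigma_j^2\sigma_a^3$ for $d_j=4$ and $a\in Z_j$. If $a<j$, this is $O(\sigma_a^5)=O(N')$. Assume $j<a$.

Let $Y_i$ be obtained from $X_L$ by deleting its coordinates after the $i$th in the basis $(e_l)$. Then $Y_0=X_0$ and $Y_L=X_L$. For $0<i<L$, the vector $Y_i-X_i$ is $O(\sigma_{i+1})$ and lies in $\operatorname{span}\{e_1,\dots,e_i\}$. On $[X_i,Y_i]$, every nonzero coordinate is at least of order $\sigma_i$, so $\Pi\lesssim1+N/\sigma_i$. By (3.9),
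$$D(Y_i,X_i)\lesssim\sigma_{i+1}^2(1+N/\sigma_i).$$
For $i=a-1$ and $i=a$, this is $o(\sigma_aN)$. Lemma 2.1 therefore gives
$$D(Y_a,Y_{a-1})/\sigma_a\lesssim N'+o(N). \tag{3.12}$$

On $[Y_{a-1},Y_a]$, the component $v$ is fixed and $\sigma_a\Pi(y)\lesssim N'$. By (3.8) and (3.9),
$$\nabla^2g[e_a]\ge\tfrac12\nabla^2c_v(y)[e_a]-O(N'/\sigma_a)$$
on this segment. The coefficient $\psi(v)$ of $\lambda^4$ in $c_v(\xi+\lambda e_a)$ does not depend on $\xi$. It is a nonnegative quadratic form in $v$, with $\psi(e_j)>0$.

Let $i\le j$ be the first index of degree four with $\psi(e_i)>0$. The earlier vectors of degree four lie in the kernel of $\psi$. Separation of the scales gives $\psi(v)\asymp\sigma_i^2\gtrsim\sigma_j^2$. Hence $\nabla^2c_v(y)[e_a]\gtrsim\sigma_j^2\sigma_a^2$ at some point of the segment.

By Lemma 2.1 and (3.12), $\sigma_j^2\sigma_a^3\lesssim N'+o(N)$. Summing these estimates gives $N\lesssim N'+o(N)$, as required. □

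## 4 Application: global error bound results

Throughout this section, $f=\max_{1\le i\le n}f_i$, where the $f_i$ are convex polynomials on $\mathbb R^m$, and $S=[f\le0]$.

### 4.1 Lipschitz type global error bound results

We begin with points of bounded residual. The decomposition of an unbounded sequence into separated scales used below is a standard device; see [6].

**Proposition 4.1.** *Suppose that $S\ne\emptyset$. For each $B>0$, there exists $C>0$ such that*
$$d(x,S)\le C(1+\|x\|)^{1/12}\quad\text{for all }x\in[f\le B].$$

*Proof.* A translation changes the weight by a bounded factor, so assume $0\in S$. Suppose that there is a sequence $x\in[f\le B]$ with $d(x,S)\gg\Lambda:=(1+\|x\|)^{1/12}$. We suppress the sequence index.

Necessarily $\|x\|\to\infty$. Passing to subsequences, we can write
$$x=\sum_{l=1}^L\sigma_lb_l+O(\Lambda),\qquad\sigma_1\gg\dots\gg\sigma_L\gg\Lambda,$$
with fixed orthonormal vectors $b_l$. To obtain this, take a limiting direction, remove the component along it, and repeat until the remainder is $O(\Lambda)$.

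Put $\sigma_{L+1}=\Lambda$, and define $X_l$ as in Section 3.3. For a constant $A\ge2$ to be chosen, set
$$\mu_l=A^{L+1-l}\frac\Lambda{\sigma_l}\ \ (l\le L),\qquad\mu_{L+1}=1-\sum_{l\le L}\mu_l,\qquad\bar x=\sum_{l=1}^{L+1}\mu_lX_{l-1}.$$
Eventually $\mu_{L+1}\in[1/2,1]$, so $\bar x$ is a convex combination. Also $\|x-\bar x\|=O(\Lambda)$, because $\|x-X_{l-1}\|=O(\sigma_l)$. We will obtain a contradiction by showing that $\bar x\in S$ eventually.

Fix $g=f_i$, and choose $e_l,d_l$ as in Section 3.3. Since $g(x)\le B$, we have $D(x,0)\lesssim\Lambda^{12}$. Extend $(e_l)$ to an adapted basis. Lemma 2.2(2) gives $\sigma_l^{d_l}\lesssim\Lambda^{12}$. As $\sigma_l\gg\Lambda$ and $d_l$ is even, it follows that $d_l\le10$.

*Case 1: all $d_l=0$.* Then $g$ is affine on $\operatorname{span}\{b_l\}$. From $g(0)+\langle\nabla g(0),x\rangle\le B$ we get $\langle\nabla g(0),X_L\rangle\le O(\Lambda)$. Hence the first nonzero number among the $\langle\nabla g(0),b_l\rangle$, if there is one, is negative. Eventually $g(X_l)\le g(0)\le0$ for all $l$, and so $g(\bar x)\le0$.

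*Case 2: some $d_l\ge2$.* Put $\nu_l=D(x,X_{l-1})/\sigma_l$ for $1\le l\le L+1$. By Lemma 2.1,
$$D(X_l,X_{l-1})\lesssim\sigma_l\nu_l+\sigma_{l+1}\nu_{l+1}.$$
Lemma 3.4 now gives
$$N(X_l)\lesssim1+\nu_1+\dots+\nu_l+o(\nu_{l+1})\qquad(0\le l\le L).$$
In particular $\sum_l\nu_l\to\infty$, since $N(X_L)\to\infty$.

Apply Proposition 3.1 with $X=X_{l-1}$, $h=x-X_{l-1}$, and $\rho$ a sufficiently large constant multiple of $\sigma_l$. Eventually,
$$\begin{aligned}
g(x)-g(X_{l-1})&=\sigma_l\nu_l+\langle\nabla g(X_{l-1}),h\rangle\\
&\ge\tfrac12\sigma_l\nu_l-C_1\sigma_lN(X_{l-1})\\
&\ge\sigma_l\Big(\tfrac14\nu_l-C_2\Big(1+\sum_{j<l}\nu_j\Big)\Big),
\end{aligned}$$
with $C_2$ independent of $A$. Choose $A\ge32C_2$ for all the finitely many $f_i$ at once. Multiply by $\mu_l$, sum over $l$, and use convexity:
$$\begin{aligned}
g(x)-g(\bar x)&\ge\Lambda\sum_{l=1}^{L+1}A^{L+1-l}\Big(\tfrac18\nu_l-C_2\Big(1+\sum_{j<l}\nu_j\Big)\Big)\\
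&\ge\Lambda\Big(\tfrac1{16}\sum_l\nu_l-2C_2A^L\Big)\longrightarrow+\infty.
\end{aligned}$$
Since $g(x)\le B$, we have $g(\bar x)\le0$ eventually. □

The choice $E=\mathbb R^m$ in the next theorem gives (1.2) with $\theta=1/12$.

**Theorem 4.1.** *Let $E$ be an affine subspace containing a point $x_0$ with $f(x_0)<0$. There exists $\tau>0$ such that*
$$d(x,S\cap E)\le\tau(1+\|x\|)^{1/12}\big([f(x)]_++d(x,E)\big)\quad\text{for all }x\in\mathbb R^m.$$

*Proof.* Assume $x_0=0$, and let $\pi$ be the orthogonal projection onto $E^\perp$. Choose $\delta>0$ and finitely many points $a_j\in E^\perp$ with $f(a_j)\le-\delta$, whose convex hull contains the ball of radius $\delta$ in $E^\perp$. Each set
$$S_j=\{\xi:f(\xi)\le-\delta,\ \pi\xi=a_j\}$$
is the nonempty solution set of a convex polynomial system.

Put $\epsilon=[f(x)]_++\|\pi x\|$, and suppose first that $0<\epsilon\le1$. By Proposition 4.1, each $S_j$ has a point within $C(1+\|x\|)^{1/12}$ of $x$. A suitable convex combination $\xi$ of these points satisfies
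$$f(\xi)\le-\delta,\qquad\pi\xi=-\delta\,\pi x/\epsilon.$$
Then $(\delta x+\epsilon\xi)/(\delta+\epsilon)$ lies in $S\cap E$, within $(C/\delta)(1+\|x\|)^{1/12}\epsilon$ of $x$.

If $\epsilon>1$, let $\bar x$ be the projection of $x$ onto $S\cap E$, and put $x'=\bar x+(x-\bar x)/\epsilon$. Convexity gives $[f(x')]_++\|\pi x'\|\le1$. Moreover, $\|x'\|\le\|x\|$ and $d(x',S\cap E)=d(x,S\cap E)/\epsilon$. Apply the first case to $x'$. □

The AWB theorem of [9, Theorem 3.3] assumes that each $f_i$ is bounded below. The weighted version needs no such assumption.

**Theorem 4.2.** *If $(1+\|x_k\|)^{1/12}d(0,\partial f(x_k))\to0$, then $f(x_k)\to\inf f$. The value $\inf f=-\infty$ is allowed.*

*Proof.* Fix a real number $\lambda>\inf f$, and apply Theorem 4.1 to $f-\lambda$. If $f(x)>\lambda$, then
$$f(x)-\lambda\le d(0,\partial f(x))\,d(x,[f\le\lambda])\le\tau(1+\|x\|)^{1/12}d(0,\partial f(x))\,(f(x)-\lambda).$$
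Thus $(1+\|x\|)^{1/12}d(0,\partial f(x))\ge1/\tau$ on $[f>\lambda]$. It follows that $f(x_k)\le\lambda$ eventually. □

### 4.2 Hölder type global error bound results

Call $\gamma\in(0,1]$ a *local Hölder exponent* if every point of $S$ has a neighborhood on which $d(x,S)\le c[f(x)]_+^\gamma$ for some $c>0$. If all $f_i$ have degree at most $d$, then [4, Theorem 3.3] shows that
$$\gamma=\max\left\{\frac2{(2d-1)^m+1},\ \binom{m-1}{\lfloor(m-1)/2\rfloor}^{-1}d^{-m}\right\}$$
is such an exponent. The recent preprint [1] gives the exponent $d^{-s}$ for an integer $s\le\min\{m,n\}$.

**Theorem 4.3.** *Suppose that $S\ne\emptyset$, and let $\gamma$ be a local Hölder exponent. There exists $\tau>0$ such that*
$$d(x,S)\le\tau(1+\|x\|)^{1/12}\big([f(x)]_++[f(x)]_+^\gamma\big)\quad\text{for all }x\in\mathbb R^m.$$

*Proof.* Assume $0\in\operatorname{ri}S$. Let $E=\operatorname{aff}S$, and let $I$ be the set of indices for which $f_i$ vanishes on $S$. For $i\notin I$, convexity gives $f_i(0)<0$. If $I$ is empty, Theorem 4.1 applies directly.

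Otherwise put $F=\max_{i\in I}[f_i]_+$. Each $f_i$ with $i\in I$ vanishes on $E$. By Lemma 2.2(2), it is invariant under translations by $E$, and hence so is $F$. Near zero we have $F=[f]_+$. So, for some $\epsilon>0$,
$$\|x\|\le d(x,S)\le cF(x)^\gamma\quad\text{whenever }x\in E^\perp,\ \|x\|\le\epsilon.$$
For $x\in E^\perp$ with $\|x\|\ge\epsilon$, convexity gives
$$F(x)\ge(\|x\|/\epsilon)\,F(\epsilon x/\|x\|)\gtrsim\|x\|.$$
Thus $d(x,E)\lesssim F(x)+F(x)^\gamma$ on $\mathbb R^m$.

Finally, $S=E\cap\{x:f_i(x)\le0,\ i\notin I\}$. If every index lies in $I$, we are done. Otherwise apply Theorem 4.1 to the inequalities with $i\notin I$. □

### 4.3 Sharpness of the exponent

Our examples use Shironin's idea of a term that is linear in a variable of high degree. We need this term to have full weight, so that several such polynomials can be linked in a chain.

**Lemma 4.1.** *For each odd $k\ge3$, there exist $\epsilon_1,\epsilon_2,\epsilon_3>0$ such that*
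$$\varphi_k(s,t,u)=(s^4+t^2)^{2k}+u^8+\epsilon_1t^{2k}u^4+\epsilon_2s^2t^{3k-1}u^2-\epsilon_3st^{(5k-1)/2}u^3$$
*is convex. Moreover, $\varphi_k(\mu s,\mu^2t,\mu^ku)=\mu^{8k}\varphi_k(s,t,u)$.*

*Proof.* The last identity is immediate. For convexity, we use the following observation. Suppose that $\nabla^2P\succeq c\operatorname{diag}(a_s,a_t,a_u)$ with $c>0$ and nonnegative entries. Let $G$ be a monomial with $G_{ij}^2\lesssim a_ia_j$ for $i\ne j$. For small $\epsilon>0$:

- if $G$ has even exponent and positive coefficient, then $\nabla^2(P+\epsilon G)\succeq c'\operatorname{diag}(a_i+G_{ii})$ for some $c'>0$;
- if instead $|G_{ii}|\lesssim a_i$ for every $i$, then $P-\epsilon G$ is convex.

For $P=(s^4+t^2)^{2k}+u^8$, we may take
$$a_s=s^2t^{4k-2},\qquad a_t=t^{4k-2}+s^4t^{4k-4},\qquad a_u=u^6.$$
The monomial $t^{2k}u^4$ can be added because $(t^{2k-1}u^3)^2=t^{4k-2}\cdot u^6$. This adds $t^{2k-2}u^4$ to $a_t$ and $t^{2k}u^2$ to $a_u$.

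For $G=s^2t^{3k-1}u^2$, up to constant factors,
$$G_{st}^2=s^2t^{4k-2}\cdot t^{2k-2}u^4,\quad G_{su}^2=s^2t^{4k-2}\cdot t^{2k}u^2,\quad G_{tu}^2=s^4t^{4k-4}\cdot t^{2k}u^2.$$
So $G$ can be added. This adds $t^{3k-1}u^2$, $s^2t^{3k-3}u^2$ and $s^2t^{3k-1}$ to $a_s$, $a_t$ and $a_u$, respectively.

Finally, for $G=st^{(5k-1)/2}u^3$ we have $G_{ss}=0$ and, up to constant factors,
$$G_{st}^2=t^{3k-1}u^2\cdot t^{2k-2}u^4,\quad G_{su}^2=t^{3k-1}u^2\cdot t^{2k}u^2,\quad G_{tu}^2=s^2t^{3k-3}u^2\cdot t^{2k}u^2,$$
$$G_{tt}^2=s^2t^{3k-3}u^2\cdot t^{2k-2}u^4,\qquad G_{uu}^2=s^2t^{3k-1}\cdot t^{2k}u^2.$$
Thus a small multiple of $G$ can be subtracted. □

**Theorem 4.4.** *Let $0\le\theta<1/12$. There exist a convex polynomial system satisfying the Slater condition and points $x(\lambda)$ such that $f(x(\lambda))=1$ and, as $\lambda\to\infty$,*
$$\frac{d(x(\lambda),S)}{(1+\|x(\lambda)\|)^\theta}\to\infty,\qquad(1+\|x(\lambda)\|)^\theta\,d(0,\partial f(x(\lambda)))\to0.$$
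*Consequently, the exponent $1/12$ cannot be lowered in Theorems 4.1–4.3.*

*Proof.* Choose $\ell\ge1$ with $12\theta<1-2^{-\ell}$, and put $k_i=2^{\ell-i+1}+1$ for $1\le i\le\ell$. Choose $\delta>0$ so that, for every $i$,
$$\partial_s\varphi_{k_i}<0\quad\text{and}\quad\partial_t\varphi_{k_i}>0\quad\text{on }[0,\delta]\times\{(1,1)\}.$$
In the variables $s_0,\dots,s_\ell$, $u_1,\dots,u_\ell$ and $z_1,\dots,z_\ell$, define
$$f_0=s_0,\qquad f_i=\varphi_{k_i}(\delta s_{i-1},s_i,u_i)-z_i\quad(1\le i\le\ell).$$
The Slater condition holds, as one sees by taking $s_0<0$ and all $z_i$ large.

For $\lambda\ge1$, put $\mu_i=\lambda^{2^{i-1}}$ and $T_i=\mu_i^{8k_i}$. Define $x=x(\lambda)$ by
$$s_0=1,\qquad s_i=\mu_i^2,\qquad u_i=\mu_i^{k_i}=\lambda^{2^\ell+2^{i-1}},$$
with $z_i$ chosen so that $f_i(x)=1$. Then $\|x\|\lesssim T_\ell=\lambda^{12\cdot2^\ell}$.

We have $s_0\le\mu_1$, and $s_{i-1}=\mu_i$ for $i\ge2$. The weighted homogeneity of $\varphi_{k_i}$ therefore gives, at $x$,
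$$-\frac{\partial f_i}{\partial s_{i-1}}\asymp\frac{T_i}{\mu_i},\qquad\frac{\partial f_i}{\partial s_i}\asymp\frac{T_i}{\mu_i^2},\qquad\left|\frac{\partial f_i}{\partial u_i}\right|\lesssim\frac{T_i}{u_i}.$$

Set $\eta_0=1$. Choose $\eta_1,\dots,\eta_\ell>0$ successively so that $\xi=\sum_i\eta_i\nabla f_i(x)$ has zero components in $s_0,\dots,s_{\ell-1}$. Since $\mu_{i+1}=\mu_i^2$, induction gives $\eta_iT_i\asymp\lambda$ for $i\ge1$. The remaining components of $\xi$ are $O(\lambda/s_\ell)$, $O(\lambda/u_i)$ and $O(\lambda/T_i)$. Hence
$$\|\xi\|\lesssim\lambda^{1-2^\ell}.$$

All the $f_i$ are active at $x$, so $\xi/\sum_i\eta_i\in\partial f(x)$. As $\sum_i\eta_i\ge1$,
$$d(0,\partial f(x))\lesssim\lambda^{1-2^\ell},\qquad d(x,S)\ge\frac{f(x)}{d(0,\partial f(x))}\gtrsim\lambda^{2^\ell-1}.$$
Both limits follow from $12\theta\,2^\ell<2^\ell-1$. □

## 5 Conclusions and remarks

Every consistent finite system of convex polynomial inequalities has a global Hölder type error bound with the weight $(1+\|x\|)^{1/12}$. Under the Slater condition, the bound is of Lipschitz type. The exponent $1/12$ is optimal for the class as a whole, both for error bounds and for the weighted AWB property.

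The results also apply to solution sets of convex polynomial programs. A finite optimal value $v^*$ of such a program is attained [3]. One can therefore add the inequality $f_0-v^*\le0$, where $f_0$ is the objective, and apply Theorem 4.3.

Two questions remain. Our proof gives no estimate of $\tau$ in terms of the coefficients. Also, Theorem 4.4 uses systems of increasing degree and dimension, so it does not determine the best weight exponent when either of these is fixed.

## Appendix

**Proof of Lemma 2.1.** The displayed polynomial is convex and nonnegative. On the triangle $a,b\ge0$, $a+b\le1$, it is bounded by $\Sigma$. Equivalence of norms on polynomials of bounded degree bounds its coefficients.

The quantities $D(x,y)$, $D(y,y')$ and $\nabla^2g(\xi)[y-x]$ are linear combinations of these coefficients with bounded weights. For the first inequality, take $y'=x$. □

**Proof of Lemma 2.2.** Put $p=D(\cdot,0)$.

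(1) The inequality
$$0\le p(\lambda(e+e'))\le\tfrac12p(2\lambda e)+\tfrac12p(2\lambda e')$$
shows that $V_k$ is a subspace. A family is adapted exactly when, for each even $k$, its vectors of degree $k$ are independent modulo $V_{k-2}$, where $V_{-2}=\{0\}$. Extend the family in each of these quotients.

(2) Convexity gives $0\le p(x)\lesssim1+\sum_{d_l>0}|x_l|^{d_l}$. Hence $p$ does not involve the coordinates of degree zero, and we discard them. The same bound shows that every monomial has weight at most one.

As $\lambda\to\infty$, the polynomials $\lambda^{-1}p((\lambda^{1/d_l}x_l)_l)$ converge to the part $p_*$ of weight one. Thus $p_*$ is convex and nonnegative. Its zero set is convex, algebraic and contains zero, so it is a subspace. This subspace is invariant under the weighted dilations. It is therefore spanned by vectors that each involve coordinates of only one degree.

Adaptedness implies that $p_*$ is positive on every nonzero vector of this kind. So $p_*$ vanishes only at zero, and weighted homogeneity gives $p_*\asymp\sum|x_l|^{d_l}$. The terms of smaller weight are negligible at infinity.

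(3) Differentiation along $e$ lowers the weight of a monomial of $p$ by at least $1/k$. Hence the expansion stops at $\lambda^k$, and $g_k$ is constant. The matrix polynomial $\sum_{j<k}\lambda^j\nabla^2g_j(x)$ is positive semidefinite for all real $\lambda$. As $k-1$ is odd, we get $\nabla^2g_{k-1}=0$, and then $\nabla^2g_{k-2}\succeq0$. □

**Proof of Lemma 2.3.** (1) The first bound is equivalence of norms on a cube, after rescaling. If $P\ge0$, then $P(x)$ is at most the sum of the values of $P$ over all sign changes of $x$. This sum retains only the even exponents.

At a vertex $\alpha$ of the Newton polytope, a suitable weighted dilation makes $p_\alpha x^\alpha$ the dominant term. This term must be nonnegative, so $\alpha$ is even.

(2) Suppose that $\omega$ exists. The polynomials $x_i^2P_{ii}$ and $x_j^2P_{jj}$ are nonnegative. By (1), $\alpha$ is the only exponent of greatest $\omega$-weight in each. In the inequality
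$$(x_ix_jP_{ij})^2\le x_i^2P_{ii}\cdot x_j^2P_{jj},$$
replace each $x_l$ by $\lambda^{\omega_l}x_l$ and let $\lambda\to\infty$. It follows that $x_ix_jP_{ij}$ has no terms of weight greater than $\langle\omega,\alpha\rangle$, and that its part $T$ of this weight satisfies
$$T^2\le\alpha_i(\alpha_i-1)\alpha_j(\alpha_j-1)\,p_\alpha^2x^{2\alpha}.$$
Thus $T/x^\alpha$ is a bounded Laurent polynomial. It must equal its constant term $\alpha_i\alpha_jp_\alpha$, which contradicts the last inequality.

(3) For $\lambda>0$, we have $\pm B\preceq E_\lambda:=A/\lambda+\lambda C$. The choices $\lambda=2,1,1/2$ give the three matrix inequalities. Also $\langle Be,e'\rangle^2\le E_\lambda[e]E_\lambda[e']$. The infimum of the right-hand side over $\lambda>0$ is
$$\Big(\sqrt{A[e]C[e']}+\sqrt{C[e]A[e']}\Big)^2,$$
which gives the last assertion. □
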